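# The Clutter Limit of Poisson Tracking: A Sharp Threshold and a Square-root Barrier for Variational Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trackers built on Poisson measurement models can operate in very dense clutter, but the amount of clutter that any tracker could withstand has been unknown. We determine this limit for linear Gaussian kinematics, including the constant-velocity model. There is a single critical clutter intensity $\lambda_c$. Below it, detection errors decay exponentially and the Bayes filter has uniformly bounded error for all time. Above it, an infinite record can neither establish that the object exists nor keep it localised. We evaluate $\lambda_c$ up to a constant factor for slow manoeuvres, with and without Doppler. A gated tracker with polylogarithmic cost per scan succeeds at every intensity below $\lambda_c$. In contrast, for slow manoeuvres the mean-field track update used in PiVoT degenerates to dead reckoning once the clutter intensity is much larger than $\sqrt{\lambda_c}$.

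## I. Introduction

An object that is invisible in one radar scan may still be tracked, because evidence accumulates along its trajectory. When the object manoeuvres, however, the number of plausible trajectories grows exponentially, and some of them collect convincing evidence from clutter alone. Long-term tracking depends on which effect prevails.

The PiVoT tracker of Gan et al. [1] makes this question pressing. Using variational inference under the non-homogeneous Poisson process (NHPP) model [2], [3], it follows objects that a human cannot pick out of the data. Its theory concerns the removal of ineffective births within one scan. It does not say how much clutter an optimal tracker could tolerate, or how much of that tolerance the variational approximation gives up.

One might expect several thresholds. Confirming existence from an unlimited record seems much easier than locating the object at every scan, causally and at low cost. We prove that these tasks have the same threshold, and that the variational update can fall short of it by an unbounded factor.

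### A. Related work

Performance in clutter is usually predicted by modified Riccati equations [4] or Cramér–Rao bounds [5]. The former are approximations, and the latter cannot certify that a track will be held. Phase transitions in tracking were anticipated in [6], [7]. They have since been studied for diffusing targets as *planted directed polymers*, using the methods of statistical physics and simulation [8]–[10]. Rigorous detection results for hidden paths in graphs appear in [11], [12].

The closest theorem is that of Junk and Lacoin [13], [14]. For polymers built from lattice random walks, they show that the partition function starts to vanish, and starts to vanish exponentially, at the same critical point. This is a lattice analogue of the detection part of Theorem 1. It gives no bound on a filter's error. It also does not cover kinematic models, in which all velocities at a given position see the same measurements.

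We borrow their rare-stretch argument and the size-biased viewpoint of [15]. Their localisation step, which builds on [16], is replaced here by a short martingale argument. The zero–one law and second-moment bound follow the classical pattern of [17].

Mean-field approximations are known to understate uncertainty [18], [19]. Theorem 4 quantifies the resulting loss of clutter tolerance.

### B. Contributions

1. **A sharp threshold** (Theorem 1). Detection and bounded-error tracking share one critical intensity. To our knowledge, this is the first such theorem for a kinematic model in Poisson clutter.
2. **Its value** (Theorem 2). For slow constant-velocity motion we find $\lambda_c$ up to a factor depending only on the dimension.
3. **Attainability** (Theorem 3). A gated tracker works throughout $\lambda<\lambda_c$, at a cost linear in the number of separated objects.
4. **A barrier for variational updates** (Theorem 4). They fail beyond order $\sqrt{\lambda_c}$, however many coordinate ascent sweeps are run.

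### C. Paper layout

Section II gives the model. Sections III–V state the results, and Section VI concludes. All proofs are in Appendices A–D. The symbols $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend on the model, including $\lambda$, but not on time.

## II. Problem formulation

### A. Model for object dynamics and measurements

The state $X_n\in\mathbb R^{d_X}$ follows
$$X_n=FX_{n-1}+W_n,\qquad W_n\sim\mathcal N(0,Q),\quad Q\succ0,$$
with birth prior $X_0\sim\mathcal N(0,\Sigma^b)$. A known initial state corresponds to $\Sigma^b=0$.

Scan $Y_n$ is a Poisson process on $\mathbb R^{d_Y}$ with intensity
$$\lambda+D_n\Lambda\,\ell(y-HX_n),\qquad \ell(y)=\mathcal N(y;0,R).$$
Here $\lambda>0$ is the clutter intensity, $\Lambda>0$ the measurement rate and $R\succ0$ the shape. The detectability indicators $D_n$ are independent $\mathrm{Ber}(p)$ variables with $p\in(0,1]$. All parameters are known. Define
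$$\Sigma_k=\sum_{i=0}^{k-1}F^iQ(F^i)^\top,\qquad g_k=\det\!\big(4\pi(R+H\Sigma_kH^\top)\big)^{-1/2}.$$

**Assumption 1.**

(i) The spectral radius of $F$ is at most one.

(ii) $\sum_k g_k<\infty$.

(iii) There is an integer $\nu$ such that, for any integers $0=t_1<\dots<t_\nu$, the equations $HF^{t_i}u=0$, $i=1,\dots,\nu$, force $u=0$.

The continuous white-noise versions of the constant-velocity, constant-acceleration and Singer models satisfy Assumption 1 in every spatial dimension. Our main example is the constant-velocity (CV) model of [1] in $d$ dimensions, with unit sampling interval:
$$\Sigma_k=q\begin{bmatrix}k^3/3&k^2/2\\k^2/2&k\end{bmatrix}\otimes I_d.\tag{1}$$
For *positional* measurements, $H$ extracts the position and $R=\sigma^2I_d$. For *Doppler* measurements, $H$ also extracts the velocity along a fixed unit vector, with noise variance $\sigma_v^2$. This is the Doppler model of [1] for a distant sensor and clutter uniform in Doppler.

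### B. Inference goal: detection and tracking

Let $\mathbb P_1$ denote this model and $\mathbb P_0$ the clutter-only model. The one-scan likelihood ratio for state $x$ is
$$\omega_n(x)=1-p+pe^{-\Lambda}\prod_{y\in Y_n}\Big(1+\frac{\Lambda\ell(y-Hx)}{\lambda}\Big)\ \ge\ e^{-\Lambda}.\tag{2}$$
Let $\bar X$ be an independent trajectory drawn from the prior, and let $\bar{\mathrm E}$ average over $\bar X$ alone. The likelihood ratio of $Y_{1:n}$ is
$$Z_n=\bar{\mathrm E}\,\Omega_n,\qquad \Omega_n=\prod_{t=1}^n\omega_t(\bar X_t).$$
The posterior over trajectories is the prior reweighted by $\Omega_n/Z_n$.

**Definition 1.** The *critical intensity* $\lambda_c$ is the supremum of those $\lambda$ for which, with $X_0=0$, the laws of $(Y_n)_{n\ge1}$ under $\mathbb P_1$ and $\mathbb P_0$ are mutually singular.

This definition asks only that existence can be decided eventually, with no requirement on speed, localisation or computation.

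## III. The critical clutter intensity

### A. One threshold for detection and tracking

**Theorem 1.** *Let Assumption 1 hold. Then $0<\lambda_c<\infty$, and the following hold for every $\Sigma^b$.*

*(a) If $\lambda<\lambda_c$, then for all $n$,*
$$\mathbb P_0(Z_n>1)+\mathbb P_1(Z_n\le1)\le Ce^{-cn}.\tag{3}$$
*Moreover, a sample $X_n'$ from the filtering posterior given $Y_{1:n}$ satisfies*
$$\sup_n\ \mathbb P_1\big(|X_n'-X_n|>r\big)\le C\exp\big(-c\,r^{1/(d_X+1)}\big),\qquad r>0.\tag{4}$$
*In particular, every moment of the error of the posterior mean is bounded uniformly in $n$.*

*(b) If $\lambda>\lambda_c$, the two laws of $(Y_n)_{n\ge1}$ are mutually absolutely continuous. For every $r>0$ and all estimators $\hat y_n$, even ones that use every future scan,*
$$\mathbb P_1\big(|\hat y_n-HX_n|\le r\big)\longrightarrow0.\tag{5}$$

*Remark 1.* In case (b), an existence probability that starts in $(0,1)$ converges to a limit in $(0,1)$, whether or not the object is present. There is no interval of intensities in which the object is detectable but not trackable, or in which smoothing keeps the error bounded but filtering does not.

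*Remark 2.* Theorem 1 also holds for the classical point-target model, in which the object produces one measurement with probability $p\in(0,1)$. See Appendix A.6.

The proof follows the unnormalised posterior mass near the true state. Singularity forces this mass to have an infinite sum over time. A martingale argument then shows that it is unbounded, and rare favourable stretches turn unboundedness into exponential growth. Trajectories that stay away from the truth gain only a bounded factor on average, so their posterior weight decays exponentially.

### B. Location of the threshold

**Theorem 2.** *Let Assumption 1 hold. Then*
$$\lambda_c\le\Lambda^2\max\Big\{g_0,\ 2p^2\sum_{k\ge1}g_k\Big\}.$$
*For an integer $T\ge1$, put*
$$J_T=\log\det(I+\Sigma_T^{-1}\Sigma_{2T}),\qquad \lambda_T=\frac{p^2\Lambda^2\,T g_{2T}}{4J_T}.$$
*If $\lambda_T\ge\Lambda\ell(0)$, then $\lambda_c\ge\lambda_T$.*

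For the CV model, let $T_*=(\sigma^2/q)^{1/3}$. This is the number of scans over which manoeuvres displace the object by about its own size.

**Corollary 2.1.** *For the CV model, define*
$$\Gamma=\frac{T_*}{\sigma^d}\quad\text{(positional)},\qquad \Gamma=\frac{T_*}{\sigma^d\sqrt{\sigma_v^2+qT_*}}\quad\text{(Doppler)}.$$
*There is $C_d$, depending only on $d$, such that whenever $p^2\min\{1,\Lambda\}\,\Gamma\ge C_d\,\ell(0)$,*
$$C_d^{-1}(p\Lambda)^2\,\Gamma\ \le\ \lambda_c\ \le\ C_d\,(p\Lambda)^2\,\Gamma.$$

*Remark 3.* The condition says that manoeuvres are slow. In this regime the positional clutter limit is quadratic in the mean measurement count and scales as $q^{-1/3}$. Doppler precision finer than $(q\sigma)^{1/3}$ gains at most a further constant factor.

## IV. Attaining the limit with a gated tracker

We count arithmetic operations and exponentials, and assume that measurements can be looked up by location.

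**Theorem 3.** *Let Assumption 1 hold, let $\lambda<\lambda_c$ and let $A>0$. There is $C$ such that the following hold for all large horizons $N$, with $\varrho=(\log N)^C$.*

*(a) A causal tracker using at most $\varrho$ operations per scan achieves $\max_{n\le N}|\hat X_n-X_n|\le\varrho$ with probability at least $1-N^{-A}$.*

*(b) Suppose that $K$ independent objects, with birth priors centred at known states, share the same clutter. Run one copy of the tracker for each. Outside an event of probability $2KN^{-A}$, either all copies achieve the bound in (a), or two objects come within $2\varrho$ of each other in measurement space at some scan $n\le N$.*

*Remark 4.* The exponent $C$ is not optimised, and the tracker is not proposed as a practical design. The theorem shows that no computational threshold lies below $\lambda_c$.

## V. A square-root barrier for variational updates

Consider PiVoT's Stage 1 update for one existing object in the most favourable case: existence is certain, $p=1$, the rate and shape are known, and $X_0=0$. Choose coordinates in which $R=I$.

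Starting from $\mu_0=0$ and $P_0=0$, the tracker predicts $\mu_n^-=F\mu_{n-1}$ and $P_n^-=FP_{n-1}F^\top+Q$. It sets $(\mu,P)=(\mu_n^-,P_n^-)$ and repeats the sweep
$$\begin{aligned}
&a=e^{-\frac12\operatorname{Tr}HPH^\top},\qquad q_j=\frac{a\Lambda\ell(y_j-H\mu)}{\lambda+a\Lambda\ell(y_j-H\mu)},\qquad \varsigma=\sum_jq_j,\\
&P\leftarrow\big((P_n^-)^{-1}+\varsigma H^\top H\big)^{-1},\qquad \mu\leftarrow\mu_n^-+PH^\top\sum_jq_j(y_j-H\mu_n^-).
\end{aligned}\tag{6}$$
The final values are $(\mu_n,P_n)$. At least one sweep is run. The stopping rule may be any rule that is unchanged when the scan is reflected about $H\mu_n^-$, such as a fixed count or a tolerance on the step size.

**Theorem 4.** *For each $M>0$ there is $C=C(M,\Lambda,d_Y)$, independent of $F$, $Q$, $H$ and $\lambda$, with the following property. If $\lambda\ge C$ and $H\Sigma_nH^\top\preceq MI$, then*
$$\mathbb P_1(|H\mu_n|>\delta)\le\frac C{\delta^2}\Big(\frac1\lambda+\frac n{\lambda^2}\Big),\qquad 0<\delta\le1.$$

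The dead-reckoning estimate is $0$. Thus, within the range of the theorem, the measurements have almost no effect on the estimate while $n\ll\lambda^2$.

**Corollary 4.1.** *Take the positional CV model with $\sigma=p=1$ and fixed $\Lambda$. Let $q\to0$, so that $\lambda_c\asymp T_*\to\infty$. Fix $s>0$ and put $n=\lfloor sT_*\rfloor$. If $\lambda/\sqrt{\lambda_c}\to\infty$, then*
$$HX_n-H\mu_n\ \Rightarrow\ \mathcal N(0,s^3I_d/3),$$
*which is the error of dead reckoning. If also $\lambda/\lambda_c\to0$, some causal estimator of $HX_n$ has error tending to zero in probability.*

*Remark 5.* The cause is visible in (6). In heavy clutter $\varsigma\approx a\Lambda$ whether or not the object is present, so every scan adds a precision of order one. The $\chi^2$-divergence between a scan with the object and one without it is only of order $1/\lambda$. The tracker therefore becomes too confident to respond to the evidence it does receive.

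## VI. Conclusion

For standard kinematic models, detection, bounded-error filtering and low-cost gated tracking all break down at the same clutter intensity. For slowly manoeuvring objects, the mean-field update breaks down no later than the order of its square root.

We have not settled the case $\lambda=\lambda_c$, unknown rates and shapes, or close encounters between objects. Theorem 4 concerns the update of an existing track and does not analyse re-detection through births.

## References

[1] R. Gan, Q. Li, S. J. Godsill, M. E. Davies and J. R. Hopgood, "PiVoT: A variational solution for real-time large-scale multi-object detection and tracking under heavy clutter," arXiv:2607.13891, 2026.

[2] K. Gilholm, S. Godsill, S. Maskell and D. Salmond, "Poisson models for extended target and group tracking," *Proc. SPIE* 5913, 2005.

[3] R. Gan, Q. Li and S. J. Godsill, "Variational tracking and redetection for closely-spaced objects in heavy clutter," *IEEE Trans. Aerosp. Electron. Syst.*, 2024.

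[4] T. Fortmann, Y. Bar-Shalom, M. Scheffe and S. Gelfand, "Detection thresholds for tracking in clutter," *IEEE Trans. Autom. Control*, 1985.

[5] X. Zhang, P. Willett and Y. Bar-Shalom, "Dynamic Cramér–Rao bound for target tracking in clutter," *IEEE Trans. Aerosp. Electron. Syst.*, 2005.

[6] A. L. Yuille and J. M. Coughlan, "Fundamental limits of Bayesian inference: Order parameters and phase transitions for road tracking," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2000.

[7] C. R. Offer, "Phase transition in Bayesian tracking in clutter," 2018.

[8] S. W. P. Kim and A. Lamacraft, "The planted directed polymer: Inferring a random walk from noisy images," arXiv:2404.07263.

[9] E. McCulloch and A. Nahum, "Bayesian tracking of a diffusing target in two and three dimensions," arXiv:2609.00144.

[10] F. Gerbino, G. Giachetti, P. Le Doussal and A. De Luca, "Bayesian monitoring of a diffusive particle in one dimension," arXiv:2609.28655.

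[11] E. Arias-Castro, E. J. Candès, H. Helgason and O. Zeitouni, "Searching for a trail of evidence in a maze," *Ann. Statist.*, 2008.

[12] N. Berger and Y. Peres, "Detecting the trail of a random walker in a random scenery," *Electron. J. Probab.*, 2013.

[13] S. Junk and H. Lacoin, "Strong disorder and very strong disorder are equivalent for directed polymers," arXiv:2402.02562.

[14] S. Junk and H. Lacoin, "Coincidence of critical points for directed polymers for general environments and random walks," arXiv:2502.04113.

[15] M. Birkner, "A condition for weak disorder for directed polymers in random environment," *Electron. Commun. Probab.*, 2004.

[16] P. Carmona and Y. Hu, "Strong disorder implies strong localization for directed polymers in a random environment," arXiv:math/0601670.

[17] E. Bolthausen, "A note on the diffusion of directed polymers in a random environment," *Comm. Math. Phys.*, 1989.

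[18] B. Wang and D. M. Titterington, "Inadequacy of interval estimates corresponding to variational Bayesian approximations," *AISTATS*, 2005.

[19] R. E. Turner and M. Sahani, "Two problems with variational expectation maximisation for time-series models," in *Bayesian Time Series Models*, 2011.

## Appendix A. Proof of Theorem 1

The bounds $0<\lambda_c<\infty$ are proved in Appendix B, using only Section A.1.

### A.1. Preliminaries

The generating functional of the Poisson process gives $\mathrm E_0\,\omega_n(x)^3<\infty$ and
$$\mathrm E_0\,\omega_n(x)\omega_n(x')=1+V(x-x'),\qquad V(u)=p^2\big(e^{\Lambda^2\rho(Hu)/\lambda}-1\big),\tag{7}$$
where $\rho(y)=\mathcal N(y;0,2R)$. The function $V$ is positive, continuous and strictly decreasing in $\lambda$, and $V(u)\le C\rho(Hu)$.

Adding $F^tx$ to the state and $HF^tx$ to scan $t$, for all $t$, changes the initial state by $x$ and preserves $\mathbb P_0$. We call this *translation invariance*.

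Under $\mathbb P_1$ the pairs $\eta_n=(W_n,\,Y_n-HX_n)$ are i.i.d. Put $\mathcal F_n=\sigma(X_0,\eta_1,\dots,\eta_n)$. The difference $U_n=\bar X_n-X_n$ is a Markov chain with kernel $\mathsf P(u,\cdot)=\mathcal N(Fu,2Q)$. Define
$$\zeta_n(h)=\bar{\mathrm E}[\Omega_nh(U_n)],\qquad \mathsf Th=\mathsf P\big((1+V)h\big).$$
Thus $\zeta_n$ is the unnormalised filter, centred at the true state. By (7), for $h\ge0$,
$$\mathrm E_1[\zeta_{n+1}(h)\mid\mathcal F_n]=\zeta_n(\mathsf Th).\tag{8}$$

We use two standard facts about likelihood ratios. The $\mathbb P_0$-limit $Z_\infty$ is the density of the absolutely continuous part of the law of the scans under $\mathbb P_1$. In the singular case, $Z_n\to\infty$ almost surely under $\mathbb P_1$.

**Lemma A.1.** *Let $X_0=0$. For every $\lambda$, the two laws of the scans are either singular or equivalent. They are singular for $\lambda<\lambda_c$ and equivalent for $\lambda>\lambda_c$.*

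*Proof.* Put $\epsilon=\mathrm E_0Z_\infty$. Let $Z_\infty^{t,x}$ be the lower limit of the likelihood ratios for the scans after time $t$, started from state $x$. It has mean $\epsilon$ by translation invariance. Fatou's lemma gives
$$Z_\infty\ge\bar{\mathrm E}\big[\Omega_tZ_\infty^{t,\bar X_t}\big].$$
Both sides have mean $\epsilon$, so they are equal almost surely. Hence $\mathrm E_0[Z_\infty\mid Y_{1:t}]=\epsilon Z_t$. Letting $t\to\infty$ gives $Z_\infty=\epsilon Z_\infty$, so $\epsilon\in\{0,1\}$.

If $\epsilon=0$, the laws are singular. Suppose $\epsilon=1$. Since $\Omega_t>0$, the equality above shows that $\{Z_\infty>0\}$ is a tail event up to null sets. It therefore has probability one, and the laws are equivalent.

Finally, adding independent clutter preserves equivalence, which gives the last assertion. ∎

### A.2. Trajectories that avoid the true state

A trajectory far from the truth in state space can still cross the true position at high relative speed. The next lemma shows that such crossings contribute little.

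**Lemma A.2.** *Let $V_b(u)=V(u)\mathbf 1\{|u|>b\}$. For $b$ large enough,*
$$\sup_{u,n}\ \mathrm E\Big[\prod_{t=1}^n\big(1+V_b(U_t)\big)\,\Big|\,U_0=u\Big]<\infty.$$

*Proof.* Let $\mathsf Ah=\sum_{k\ge1}\mathsf P^k(V_bh)$. Expanding the product bounds the expectation by $\sum_{j\ge0}\|\mathsf A^j1\|_\infty$. Gaussian convolution gives $\mathsf P^kV\le Cg_k$ and $\mathsf P^k\sqrt V\le Cg_k$. Hence $\mathsf A$ is a bounded positive operator, and it suffices to show $\|\mathsf A^\nu1\|_\infty<1$. Define
$$\Psi(u)=\sum_{0=t_1<t_2<\dots<t_\nu}\sqrt{V(u)}\ \mathrm E\Big[\prod_{i=2}^\nu V(U_{t_i})\,\Big|\,U_0=u\Big].$$
Each summand is at most $C\prod_{i\ge2}g_{t_i-t_{i-1}}$, and these bounds are summable.

Each summand also tends to zero as $|u|\to\infty$. Indeed, Assumption 1(iii) gives $\max_i|HF^{t_i}u|\to\infty$, while $V$ is bounded and $\mathsf P^{t_i}V(u)$ has Gaussian decay in $HF^{t_i}u$.

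By dominated convergence, $\Psi(u)\to0$. Therefore
$$\mathsf A^\nu1\le\Big(\sup_{|u|>b}\Psi(u)\Big)\sum_{k\ge1}\mathsf P^k\sqrt V\le\tfrac12$$
for large $b$. ∎

Fix such a $b$ and put $B=\{|u|\le b\}$. The same $b$ works for all larger $\lambda$. Let $\tau_n$ be the last $t\in\{1,\dots,n\}$ with $U_t\in B$, and let $\tau_n=0$ if there is none. Define
$$Z_{t,n}=\bar{\mathrm E}[\Omega_n;\tau_n=t],\qquad m_0=1,\qquad m_t=\zeta_t(\mathbf 1_B)\quad(t\ge1).$$
Applying (7) at times $t+1,\dots,n$, and then Lemma A.2, gives
$$Z_n=\sum_{t=0}^nZ_{t,n},\qquad \mathrm E_1[Z_{t,n}\mid\mathcal F_t]\le Cm_t.\tag{9}$$

### A.3. From singularity to large mass near the truth

**Lemma A.3.** *Let $X_0=0$ and $\lambda<\lambda_c$. There is a ball $B^+$ such that $\sup_t\zeta_t(\mathbf 1_{B^+})=\infty$ almost surely under $\mathbb P_1$.*

*Proof.* **Step 1: the masses have an infinite sum.** By (9), for every $L>0$,
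$$\mathrm E_1\sum_{t\le n}Z_{t,n}\mathbf 1\{m_0+\dots+m_t\le L\}\le CL.$$
Fatou's lemma shows that $\liminf Z_n<\infty$ almost surely on $\{\sum_tm_t\le L\}$. Since $Z_n\to\infty$, we obtain
$$\sum_tm_t=\infty\quad\text{almost surely}.\tag{10}$$

**Step 2: a test function with positive drift.** Choose $\lambda^\circ\in(\lambda,\lambda_c)$, with corresponding $V^\circ$ and $\mathsf T^\circ$. Put $G_\infty=\sum_{k\ge0}(\mathsf T^\circ)^k\mathbf 1_B$. Equations (8) and (10) at $\lambda^\circ$ give $G_\infty(0)=\infty$, and hence $\mathsf T^\circ G_\infty(0)=\infty$.

For $u\in B$ and all $v$,
$$\mathcal N(v;Fu,2Q)+\mathcal N(v;-Fu,2Q)\ge c\,\mathcal N(v;0,2Q).$$
It follows that $G_\infty(u)+G_\infty(-u)=\infty$ on $B$, so $\int_BG_\infty=\infty$.

Let $B_j=\{|u|\le b+j\}$ and $G_j=\sum_{k=0}^j(\mathbf 1_{B_j}\mathsf T^\circ)^k\mathbf 1_B$. Each $G_j$ is bounded and supported in $B_j$. Moreover $G_j\uparrow G_\infty$ and $\mathsf T^\circ G_j\ge G_j-\mathbf 1_B$. Consequently,
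$$\mathsf TG_j\ge G_j-\mathbf 1_B+\mathsf P\big((V-V^\circ)G_j\big).$$
On $B$ the last term is at least $c\int_BG_j$, with $c$ independent of $j$. Fix $j$ so large that this exceeds $2$. The last term also has a positive lower bound on $B_j$. With $G=G_j$ and $B^+=B_j$, we conclude that
$$\mathsf TG\ge G+c\,\mathbf 1_{B^+}.\tag{11}$$

**Step 3: bounded mass is impossible.** Put $m_t^+=\zeta_t(\mathbf 1_{B^+})\ge m_t$. We have $\zeta_{t+1}(G)=\zeta_t(\Phi_{t+1})$, where
$$\Phi_{t+1}(u)=\bar{\mathrm E}\big[\omega_{t+1}(\bar X_{t+1})G(U_{t+1})\mid U_t=u\big].$$
The variable $\Phi_{t+1}(u)$ depends only on $\eta_{t+1}$ and has mean $\mathsf TG(u)$. By Jensen's and Hölder's inequalities, its second moment is at most $\|G\|_\infty^2\mathrm E_0\omega_1(0)^3$. Restricting $\zeta_t$ to $B^+$ and using (11) gives
$$\zeta_{t+1}(G)\ge\zeta_t(G)+c\,m_t^++\Delta_{t+1},$$
where the $\Delta_{t+1}$ are martingale differences with $\mathrm E_1[\Delta_{t+1}^2\mid\mathcal F_t]\le C(m_t^+)^2$.

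On the event $\{\sup_tm_t^+<\infty\}$, the predictable quadratic variation is $O(\sum_{t<n}m_t^+)$. By (10) and the martingale strong law, $\sum_{t<n}\Delta_{t+1}=o(\sum_{t<n}m_t^+)$ there. Hence $\zeta_n(G)\to\infty$, which contradicts $\zeta_n(G)\le\|G\|_\infty m_n^+$. The event therefore has probability zero. ∎

### A.4. Exponential growth along the true trajectory

Let $f(x,x')=\mathcal N(x';Fx,Q)$. For $s<t$ define
$$\kappa_{s,t}(x_s,x_t)=\int\prod_{i=s+1}^tf(x_{i-1},x_i)\prod_{i=s+1}^{t-1}\omega_i(x_i)\ dx_{s+1}\cdots dx_{t-1}.$$
As a function of $x$, the product $f(v,x)f(x,w)$ is proportional to a Gaussian density with the fixed precision $Q^{-1}+F^\top Q^{-1}F$. Its integral is thus a fixed multiple of its maximum. By (2), there is $c_0>0$, independent of $\lambda$, such that
$$\int f(v,x)\,\omega_s(x)f(x,w)\,dx\ge c_0f(v,X_s)f(X_s,w)\quad\text{for all }v,w.\tag{12}$$

Set $z_{s,t}=c_0\kappa_{s,t}(X_s,X_t)$ and $z_{s,s}=1$. Substituting $x_i=X_i+u_i$ shows that $z_{s,t}$ is a function of $\eta_{s+1},\dots,\eta_t$, and that this function depends only on $t-s$. By (12),
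$$z_{r,t}\ge z_{r,s}\,z_{s,t},\qquad r\le s\le t.\tag{13}$$

Given $X_0$ and $X_n$, the scans $Y_{1:n-1}$ have density $\kappa_{0,n}(X_0,X_n)/f_n$ relative to $\mathbb P_0$, where $f_n=\mathcal N(X_n;F^nX_0,\Sigma_n)$. The conditional mean of $1/\kappa_{0,n}(X_0,X_n)$ is therefore $1/f_n$. Jensen's inequality and Assumption 1(i) give, for some $\beta>0$,
$$\mathrm E_1z_{0,n}^{-1/2}\le C\,\mathrm E_1f_n^{-1/2}\le C(\det\Sigma_n)^{1/4}\le Cn^\beta.\tag{14}$$

Next let $\alpha_t=\bar{\mathrm E}[\Omega_tf(\bar X_t,X_{t+1})]$. Boundedness of $f$ and (12) give
$$Z_n\ge c\,\alpha_n\ge c\,\alpha_t\,z_{t+1,n+1},\qquad 0\le t\le n.\tag{15}$$
Since $f(\bar X_t,X_{t+1})=\mathcal N(W_{t+1}-FU_t;0,Q)$, each fixed ball $B'$ satisfies
$$\alpha_t\ge c_{B'}\,\zeta_t(\mathbf 1_{B'})\exp(-W_{t+1}^\top Q^{-1}W_{t+1}).\tag{16}$$

**Proposition A.4.** *If $\lambda<\lambda_c$, there is $\theta\in(0,1/4]$ such that $\mathrm E_1z_{0,n}^{-\theta}\le Ce^{-cn}$.*

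*Proof.* The law of $z$ does not depend on the birth prior, so take $X_0=0$. Then $z_{0,t+1}=c_0\alpha_t$. Since $W_{t+1}$ is independent of $\mathcal F_t$, Lemma A.3, (16) and the conditional Borel–Cantelli lemma give $\sup_tz_{0,t}=\infty$ almost surely.

We now use rare stretches, as in [13]. Put $L=4^{9(\beta+2)}$ and choose $T$ with $\mathbb P_1(\max_{t\le T}z_{0,t}\ge L)\ge1/2$. Restart each time the level $L$ is first reached. The strong Markov property of the i.i.d. sequence $(\eta_t)$ and (13) give
$$\mathbb P_1\Big(\max_{t\le jT}z_{0,t}\ge L^j\Big)\ge2^{-j}.$$
Divide $n=jT4^j$ scans into $4^j$ windows of length $jT$. The windows are independent. So with probability at least $1-e^{-2^j}\ge1/2$, some $s<t\le n$ has $z_{s,t}\ge L^j$.

Let $\chi=\max_{0\le s\le t\le n}z_{s,t}^{-1/2}\ge1$. By (14), $\mathrm E_1\chi\le Cn^{\beta+2}$. We always have $z_{0,n}\ge\chi^{-4}$. On the event just described, (13) gives $z_{0,n}\ge L^j\chi^{-4}$. Hence
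$$\mathrm E_1\log z_{0,n}\ge\tfrac j2\log L-4\log\big(Cn^{\beta+2}\big).$$
By the choice of $L$, this is positive for large $j$. Fix such a $j$ and call the corresponding length $n_0$.

As $\theta\downarrow0$, the quotient $(z^{-\theta}-1)/\theta$ decreases to $-\log z$. Using (14) and monotone convergence, $\mathrm E_1z_{0,n_0}^{-\theta}<1$ for small $\theta$. For general $n$, split the scans into independent blocks of length $n_0$ and one shorter block, and apply (13) and (14). ∎

### A.5. Proof of parts (a) and (b)

**Part (a).** Put $\gamma_t=\alpha_t/m_t$. For $t\ge1$, (16) gives $\mathrm E_1\gamma_t^{-\theta}\le C$. For $t=0$, $\gamma_0$ is the prior density of $X_1$ evaluated at $X_1$. The computation in (14) then gives the same bound, with an additional factor $1+\det(Q+F\Sigma^bF^\top)$.

By (15), the Cauchy–Schwarz inequality and Proposition A.4, $\mathrm E_1Z_n^{-\theta/2}\le Ce^{-cn}$. The left side of (3) equals
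$$\mathrm E_0\min\{Z_n,1\}\le\mathrm E_0Z_n^{1-\theta/2}=\mathrm E_1Z_n^{-\theta/2},$$
which proves (3).

Now draw a whole trajectory $X'$ from the posterior given $Y_{1:n}$, and evaluate $\tau_n$ on $X'-X$. Since $Z_{t,n}/Z_n\le1$, equations (9) and (15), Hölder's inequality and Proposition A.4 yield
$$\begin{aligned}
\mathbb P_1(\tau_n=t)&\le\mathrm E_1\big(Z_{t,n}/Z_n\big)^{\theta/3}\\
&\le C\Big(\mathrm E_1(Z_{t,n}/m_t)^\theta\ \ \mathrm E_1\gamma_t^{-\theta}\ \ \mathrm E_1z_{t+1,n+1}^{-\theta}\Big)^{1/3}\le Ce^{-c(n-t)}.
\end{aligned}\tag{17}$$
The birth prior enters this bound only when $t=0$, through the factor noted above.

Assumption 1(i) gives $\|F^i\|\le C(1+i)^{d_X-1}$. Let $W'_i$ denote the process noise of $X'$. For $j\ge1$, on $\{\tau_n\ge n-j\}$,
$$|X_n'-X_n|\le Cj^{d_X}\Big(b+|X_0'-X_0|\mathbf 1\{\tau_n=0\}+\max_{(n-j)_+<i\le n}|W_i'-W_i|\Big).\tag{18}$$
Marginally, both $X$ and $X'$ have the prior law. Gaussian tail bounds therefore show that the bracket exceeds $j$ with probability at most $Ce^{-cj}$. Together with (17), this gives
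$$\mathbb P_1\big(|X_n'-X_n|>Cj^{d_X+1}\big)\le Ce^{-cj},$$
which is (4). The claim about the posterior mean follows from Jensen's inequality.

**Part (b).** Lemma A.1 and translation invariance give equivalence for every initial state, and hence for the birth prior. In particular, $Z_n\to Z_\infty$ in $L^1(\mathbb P_0)$.

Let $\mathcal G_n=\sigma(Y_t:t\ne n)$ and $Z^{(n)}=\mathrm E_0[Z_\infty\mid\mathcal G_n]$. Then
$$\|Z_\infty-Z^{(n)}\|_1\le2\|Z_\infty-Z_{n-1}\|_1\to0.\tag{19}$$
Define
$$\epsilon_n=\max_{y\in\mathbb Z^{d_Y}}\mathbb P_1\big(|HX_n-y|\le r+d_Y\mid\mathcal G_n\big),$$
and let $y_n^*$ be a $\mathcal G_n$-measurable maximiser.

Consider the event that $Y_n$ has no point in the unit ball around $y_n^*$. Under the law $Z^{(n)}\mathbb P_0$, scan $n$ is independent clutter, so this event has a fixed probability $v>0$. Under $\mathbb P_1$ its probability is at most $v(1-c\,\mathrm E_1\epsilon_n)$, because an object within $r+d_Y$ of $y_n^*$ places a point in the ball with probability at least $c$. By (19), $\mathrm E_1\epsilon_n\to0$.

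Given $\mathcal G_n$, the pair $(X_n,Y_n)$ has density $\omega_n(X_n)$ relative to the law in which $Y_n$ is replaced by independent clutter. Under the latter law, any estimator is within $r$ of $HX_n$ with probability at most $\epsilon_n$. The Cauchy–Schwarz inequality and (7) give
$$\mathbb P_1\big(|\hat y_n-HX_n|\le r\mid\mathcal G_n\big)\le\sqrt{(1+V(0))\,\epsilon_n}.$$
Taking expectations proves (5). ∎

### A.6. Point targets

For the model of Remark 2,
$$\omega_n(x)=1-p+\frac p\lambda\sum_{y\in Y_n}\ell(y-Hx)\ge1-p,\qquad V(u)=\frac{p^2\rho(Hu)}\lambda.$$
These have all the properties of $\omega_n$ and $V$ used above. The second-moment argument in Appendix B gives $\lambda_c<\infty$.

Keeping only the object's own measurement in $\omega_1$ shows that $\mathrm E_1\log z_{0,2}\to\infty$ as $\lambda\to0$. For small $\lambda$, the last paragraph of the proof of Proposition A.4 thus applies with $n_0=2$. This gives (3), hence singularity, so $\lambda_c>0$.

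## Appendix B. Proof of Theorem 2 and Corollary 2.1

Throughout this appendix, $X_0=0$.

### B.1. Upper bound

If $\lambda$ exceeds the stated bound, then $V(u)\le(e-1)p^2\Lambda^2\rho(Hu)/\lambda$. Since $\mathsf P^k(\rho\circ H)\le g_k$, we get $\sup_u\sum_{k\ge1}\mathsf P^kV(u)<1$. Expanding the product in
$$\mathrm E_0Z_n^2=\mathrm E\prod_{t\le n}(1+V(U_t))$$
bounds it by a convergent geometric series. Thus $\mathrm E_0Z_\infty=1$, and the laws are not singular.

### B.2. Lower bound

Put $\mathcal K_n=\mathrm E_1\log Z_n$. If the laws are equivalent, then $n^{-1}\log Z_n\to0$ almost surely. Its positive part is uniformly integrable, because $\mathrm E_1Z_n\le(1+V(0))^n$. Hence $\mathcal K_n=o(n)$. By Lemma A.1, linear growth of $\mathcal K_n$ along a subsequence therefore implies singularity.

**Lemma B.1.** *For any coupling $(X,X')$ of two prior trajectories of length $n$,*
$$2\mathcal K_n+2I(X;X')\ge p^2\sum_{t=1}^n\mathrm E\int\Lambda\ell(y-HX_t)\log\Big(1+\frac{\Lambda\ell(y-HX_t')}{2\lambda}\Big)dy.\tag{20}$$

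*Proof.* Attach independent detectability sequences, and write $S=(X,D)$ and $S'=(X',D')$. Let $O,O'$ be conditionally independent object measurements generated by them. Let $\mathcal C,\mathcal C'$ be independent clutter sequences of intensity $\lambda$. Put $\tilde Y=\mathcal C+\mathcal C'+O'$, and let $\tilde Z$ be the likelihood ratio function at intensity $2\lambda$.

By the Donsker–Varadhan inequality, $\mathrm E\log\tilde Z(\tilde Y+O)$ is at most the Kullback–Leibler divergence of $\tilde Y+O$ from pure clutter. By data processing, this is at most the divergence of the pair $(\mathcal C+O,\mathcal C'+O')$ from $(\mathcal C,\mathcal C')$. Therefore
$$\mathrm E\log\tilde Z(\tilde Y+O)\le2\mathcal K_n+I(\mathcal C+O;\,\mathcal C'+O')\le2\mathcal K_n+I(X;X').$$

For a lower bound, define
$$h(S',O)=\sum_t\sum_{y\in O_t}\log\Big(1+\frac{D_t'\Lambda\ell(y-HX_t')}{2\lambda}\Big).$$
The product form of the Poisson likelihood gives
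$$\tilde Z(\tilde Y+O)=\tilde Z(\tilde Y)\int e^{h(s,O)}\,\mathbb P(S'\in ds\mid\tilde Y).$$
We have $\mathrm E\log\tilde Z(\tilde Y)\ge0$. Applying the Gibbs variational inequality to the integral, with trial law $\mathbb P(S'\in\cdot\mid\tilde Y,O)$, gives
$$\mathrm E\log\tilde Z(\tilde Y+O)\ge\mathrm Eh(S',O)-I(S';O\mid\tilde Y).$$
Since $O$ and $\tilde Y$ are independent given $S'$, we have $I(S';O\mid\tilde Y)\le I(S';O)\le I(X;X')$. Finally, $\mathrm Eh(S',O)$ is the right side of (20). ∎

Let $n$ be a multiple of $T$. Observe each of $X_T,X_{2T},\dots,X_n$ in independent $\mathcal N(0,\Sigma_T)$ noise, and let $X'$ be a conditionally independent copy of $X$ given these observations.

Immediately after an observation, the Kalman covariance is at most $\Sigma_T$. After a further $k\le T$ steps it is at most
$$F^k\Sigma_T(F^k)^\top+\Sigma_k=\Sigma_{T+k}\preceq\Sigma_{2T}.$$
Data processing and the chain rule give $2I(X;X')\le nJ_T/T$. Also, $X_t-X_t'$ is a centred Gaussian with covariance at most $2\Sigma_{2T}$, so $\mathrm E\rho(HX_t-HX_t')\ge g_{2T}$.

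Take $\lambda=\lambda_T\ge\Lambda\ell(0)$. Using $\log(1+u)\ge2u/3$ on $[0,1/2]$, the right side of (20) is at least
$$\frac{np^2\Lambda^2g_{2T}}{3\lambda_T}=\frac{4nJ_T}{3T}.$$
Thus $\mathcal K_n\ge nJ_T/(6T)$, and $\lambda_c\ge\lambda_T$.

To see that $\lambda_c>0$ in every case, take $T=1$ and let $\lambda\to0$. The differences $X_t-X_t'$ have bounded covariance, so each summand in (20) tends to infinity uniformly in $t$. Meanwhile $2I(X;X')\le nJ_1$. Hence $\mathcal K_n$ grows linearly for small $\lambda$. ∎

### B.3. The constant-velocity model

Here all implicit constants depend only on $d$. From (1), $J_T=d\log33$ for every $T$, and $\Sigma_k$ is comparable to its diagonal in the positive semidefinite order. Hence
$$g_k\asymp\sigma^{-d}\big(1+(k/T_*)^3\big)^{-d/2},$$
with an additional factor $(\sigma_v^2+qk)^{-1/2}$ in the Doppler case.

For large $C_d$, the hypothesis of the corollary forces $T_*\ge1$. With $T=\lceil T_*\rceil$, summing separately over $k\le T$ and $k>T$ gives $\sum_{k\ge1}g_k\asymp Tg_{2T}\asymp\Gamma$. The hypothesis also ensures $\lambda_T\ge\Lambda\ell(0)$ and $g_0\le p^2\Gamma$. Both bounds in Theorem 2 are then of order $(p\Lambda)^2\Gamma$. ∎

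## Appendix C. Proof of Theorem 3

Put $k=\lceil C_1\log N\rceil$ and $r=k^{d_X+2}$. Call an event *negligible* if its probability is at most $k^Ce^{-ck}$ for all large $k$, with $c,C$ independent of $C_1$.

For $n\le k$ the tracker outputs the prior mean, whose error exceeds $r$ only with negligible probability. For $n>k$ it computes $\hat X_n$ from $\hat X_{n-k}$ and the last $k$ scans. By translation invariance and the Markov property, it suffices to prove the following claim. A union bound over $n\le N$, with $C_1$ large, then gives (a).

**Claim.** *There is an estimator based on $Y_{1:k}$, using $k^C$ operations, such that $|\hat X_k-X_k|>r$ is negligible uniformly over deterministic initial states $|X_0|\le r$.*

**Step 1: reduction to a Gaussian prior.** The argument for (12), applied to the integral over the initial state, shows that for $|x_0|\le r$,
$$\mathcal N(x;0,Q+r^2FF^\top)\ge c\,r^{-d_X}f(x_0,x).$$
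The failure event depends only on $X_{1:k}$ and $Y_{1:k}$. It is therefore enough to show that it is negligible under the prior $\Sigma^b=r^2I$.

**Step 2: concentration of the posterior.** Under this prior, the additional factor in (17) is polynomial in $k$, so $\{\tau_k=0\}$ is negligible. By (18), $|X_k'-X_k|\le Ck^{d_X+1}$ outside a negligible event.

Choose $L=k^{C_2}$ so large that a prior trajectory leaves the cube $[-L,L]^{d_X}$ by time $k$ with negligible probability. By Markov's inequality, outside a negligible event the posterior gives mass at least $0.99$ to trajectories that stay in the cube and end within $Ck^{d_X+1}$ of $X_k$.

**Step 3: gating.** Restrict trajectories to the cube, and discard measurements with $|y|>L'$, where $L'=\|H\|\sqrt{d_X}\,L+k$. Uniformly over the remaining trajectories, this changes the log-weight by at most
$$\sum_{t\le k}\ \sum_{y\in Y_t,\ |y|>L'}\ \sup_{x\in[-L,L]^{d_X}}\frac{\Lambda\ell(y-Hx)}\lambda.$$
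The mean of this sum is at most $k^Ce^{-ck^2}$. So, outside a negligible event, the sum is at most $0.1$ and at most $k^C$ measurements are retained. If more are retained, the tracker outputs its prediction.

**Step 4: discretisation.** The gated log-weight, including the prior density, is $k^C$-Lipschitz in the trajectory. Rounding every state to a cell centre on a grid of inverse-polynomial mesh therefore changes it by at most $0.1$.

The forward algorithm on this grid takes $k^C$ operations. Its terminal distribution gives mass at least $1-0.01e^{0.4}>1/2$ to a ball of radius $Ck^{d_X+1}$ around $X_k$. Its coordinatewise median is thus within $r$ of $X_k$ for large $k$. This proves the claim.

For (b), first run each copy on the clutter and its own object's measurements only. Outside negligible events, it succeeds and all of its gates lie within $2L'\le\varrho$ of its object. The run on the full data is identical unless another object's measurement enters one of those gates. While the objects remain $2\varrho$ apart, this requires a measurement at distance at least $\varrho$ from its source. The probability of any such measurement is at most $CKNe^{-c\varrho^2}\le KN^{-A}$. ∎

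## Appendix D. Proof of Theorem 4 and Corollary 4.1

Constants in this appendix depend only on $M$, $\Lambda$ and $d_Y$. By induction, $P_t\preceq P_t^-\preceq\Sigma_t$. Hence, for $t\le n$, we have $S_t:=HP_t^-H^\top\preceq MI$, and every sweep has $a\in[a_0,1]$ with $a_0=e^{-Md_Y/2}$.

### D.1. Size of one update

Condition on $\mathcal F_{t-1}$ and place the origin of measurement space at $H\mu_t^-$. Regard the $q_j$ in (6) as functions of $u=H\mu$ and $a$. Define
$$\xi(u,a)=\sum_jq_j(y_j-u),\qquad \Xi_t=\sup_{|u|\le1,\ a_0\le a\le1}\Big(|\xi(u,a)|+|\varsigma(u,a)-a\Lambda|\Big).$$
We claim that, under pure clutter or with the object at any location,
$$\mathrm E\,\Xi_t^6\le C\lambda^{-3}.\tag{21}$$

On this parameter range, the summands of $\xi$ and $\varsigma$, and their derivatives in $(u,a)$ up to order $d_Y+1$, are bounded by $C\lambda^{-1}e^{-|y|^2/4}$. The scan intensity is at most $2\lambda$ for large $\lambda$. The $i$th cumulant of each sum is therefore $O(\lambda^{1-i})$, and its sixth central moment is $O(\lambda^{-3})$. Sobolev embedding gives the same order for the supremum of the centred sums. The means are $O(1/\lambda)$ for $\xi$, by symmetry of the clutter, and $a\Lambda+O(1/\lambda)$ for $\varsigma$. This proves (21).

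Let
$$\mathcal E_t=\big\{\Xi_t\le\min\{a_0\Lambda/2,\ (M\sqrt{d_Y})^{-1}\}\big\}.$$
Its complement has conditional probability at most $C\lambda^{-3}$.

Write $\mu=\mu_t^-+P_t^-H^\top v$, so that $u=S_tv$. The sweep (6) becomes
$$v\leftarrow(I+\varsigma S_t)^{-1}\big(\xi(u,a)+\varsigma S_tv\big).$$
In an eigenbasis of $S_t$, each new coordinate of $v$ is a convex combination of its old value and the corresponding coordinate of $\xi$. Start from $v=0$. On $\mathcal E_t$, induction shows that every sweep has
$$|v|\le\sqrt{d_Y}\,\Xi_t,\qquad |u|\le1,\qquad \varsigma\ge a_0\Lambda/2.$$
Let $v_t$ be the final value of $v$ on $\mathcal E_t$, and zero otherwise.

### D.2. Drift of one update

Reflecting the scan preserves $\mathcal E_t$ and changes the sign of $v_t$. So $v_t$ has mean zero when scan $t$ is pure clutter. With the object at $x$, its mean is therefore $\mathrm E_0[v_t(\omega_t(x)-1)]$. By (7), this has norm at most $(V(0)\,\mathrm E_0|v_t|^2)^{1/2}$. Since $V(0)\le C/\lambda$, (21) gives
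$$\big|\mathrm E_1[v_t\mid\mathcal F_{t-1}]\big|\le C/\lambda,\qquad \mathrm E_1\big[|v_t|^2\mid\mathcal F_{t-1}\big]\le C/\lambda.\tag{22}$$

### D.3. The total gain is bounded

On $\bigcap_{t\le n}\mathcal E_t$ we have
$$H\mu_n=\sum_{t\le n}A_tv_t,\qquad A_t=HF^{n-t}P_t^-H^\top,$$
and $A_t$ is $\mathcal F_{t-1}$-measurable. Let $\varsigma_t$ be the final association mass at scan $t$. The covariance recursion gives
$$P_t^--P_t=P_t^-H^\top(S_t+\varsigma_t^{-1}I)^{-1}HP_t^-,\qquad \sum_{t\le n}F^{n-t}(P_t^--P_t)(F^{n-t})^\top=\Sigma_n-P_n.$$
Multiplying by $H$ and $H^\top$ and taking traces yields
$$\sum_{t\le n}\mathbf 1_{\mathcal E_t}\|A_t\|_F^2\le\Big(M+\frac2{a_0\Lambda}\Big)Md_Y.$$
As $\mathbb P_1(\mathcal E_t\mid\mathcal F_{t-1})\ge1/2$, it follows that $\mathrm E_1\sum_{t\le n}\|A_t\|_F^2\le C$.

Split each $v_t$ into its conditional mean and a martingale difference. Use the Cauchy–Schwarz inequality for the means and orthogonality for the differences. By (22),
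$$\mathrm E_1\Big|\sum_{t\le n}A_tv_t\Big|^2\le C\Big(\frac n{\lambda^2}+\frac1\lambda\Big).$$
Chebyshev's inequality and $\mathbb P_1(\bigcup_{t\le n}\mathcal E_t^c)\le Cn\lambda^{-3}$ complete the proof of Theorem 4. ∎

### D.4. Proof of Corollary 4.1

Corollary 2.1 gives $\lambda_c\asymp T_*$, so $n/\lambda^2\to0$. By (1), $H\Sigma_nH^\top$ is at most $s^3I_d/3$ and converges to it. Theorem 4 gives $H\mu_n\to0$ in probability, which proves the first assertion.

For the second, choose $k$ with $\lambda\ll k\ll T_*$. By (1), the object's speed up to time $n$ is $O(1/T_*)$ in probability, so it moves by $o(1)$ during the last $k$ scans. Given the trajectory, the statistic
$$\frac1k\sum_{n-k<t\le n}\ \sum_{y\in Y_t}\ell(y-u)-\lambda$$
has mean $\Lambda\rho(u-HX_n)+o(1)$ and variance $O(\lambda/k)=o(1)$, uniformly in $u$. The positions $HX_n$ are tight, and $\rho$ decreases strictly with distance from the origin. Maximising the statistic over a finite grid that expands and refines sufficiently slowly therefore estimates $HX_n$ with error tending to zero in probability. ∎
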